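\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\upi}{\underline{\pi}}

\begin{document}

\title{Exact Consistency Thresholds for Ranking Estimators\\ with Non-additive Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian ranking method orders $p$ units, each measured with error, by minimising a posterior expected loss. Kenney (2019) studied the methods whose prior is quasiunimodal and tail-dominating, and whose loss is within constant factors of a well-behaved sum of pairwise losses. His condition for all of them to have vanishing total misranking loss is $p^6\bs\to0$, where $\bs$ is the mean standard error. We find the necessary and sufficient condition. We assume that the true values have bounded density and finite variance and that the standard errors are bounded, and we make a small correction to the definition of tail domination. The condition is $p^3\sqrt{\log p}\,\bs\to0$. If improper priors are excluded, it becomes $p^3\sqrt{\log\log p}\,\bs=O(1)$, and for normal errors it becomes $p^3\bs\to0$. For general scalings of the loss, the exponent $1/3$ in Kenney's theorem can be raised to $1/2$ and no further. These results come from upper and lower bounds on the risk, which match for every fixed location-scale error family under the flat prior. The lower bounds use specially constructed non-additive losses. The exponent $1/2$ remains optimal if the loss is required never to reward a misranking.
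\end{abstract}

\subsection*{keywords}
Consistency; Ranking; Empirical Bayes; Lower bounds

\section{Introduction}

In latent variable ranking we have $p$ units with unknown values $\theta_1,\ldots,\theta_p$. We observe estimates $x_i$ with known standard errors $\sigma_i$, and we want to list the units from largest value to smallest. The simplest procedure, value ranking, sorts the $x_i$. A Bayesian method instead fixes a prior and a loss function, and reports the list with the least posterior expected loss. Well-known examples are due to Laird and Louis (1989) and Henderson and Newton (2016).

Both the prior and the loss tend to be chosen for convenience, so it is natural to ask how accurate the data must be before neither choice affects consistency. Kenney (2019) posed this question for a class of \emph{standard} methods. Their losses need not be sums over pairs of units, but must be within constant factors of such a sum. This allowance is what brings rank-based losses, such as the one he associates with $r$-values, into the class. If the sum over pairs is scaled by $s(p)$, and $\bs$ is the mean standard error, his sufficient condition for consistency is $s(p)p^2\bs^{1/3}\to0$. For value ranking he needs only $s(p)p^2\bs\to0$. His examples of inconsistency use priors outside the class, so they leave open whether any of the gap between these conditions is real.

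We show that part of the gap is real, and we determine how much. Under the assumptions of Section~\ref{Framework}, which include a bounded true density with finite variance and bounded standard errors, the answer is as follows. The last three rows are necessary and sufficient for consistency throughout the stated class of problems and methods.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
& Total loss, $s(p)=1$ & Per-unit loss, $s(p)=p^{-1}$\\
\hline
Kenney's sufficient condition & $p^6\bs\to0$ & $p^3\bs\to0$\\
All standard methods & $p^3\sqrt{\log p}\,\bs\to0$ & $p^2\bs\to0$\\
Standard methods, proper priors & $p^3\sqrt{\log\log p}\,\bs=O(1)$ & $p^2\bs\to0$\\
Standard methods, normal errors & $p^3\bs\to0$ & $p^2\bs\to0$\\
\hline
\end{tabular}
\end{center}

The source of these rates can be described informally. The $k$ closest pairs of units have gaps adding up to about $k^2/p^2$. Changing the posterior expected loss by an amount $u$ can therefore make it worthwhile to misrank about $p\sqrt u$ pairs. Suppose the errors are distributed as $\sigma Z$. A single pair at distance $t\sigma$ can contribute about $P(|Z|>t)$ to the posterior expected loss, and such pairs occur with intensity $p^2\sigma\,dt$. For small $\sigma$, this suggests that the expected number of misranked pairs can be as large as
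$$p^3\sigma\int_0^p\sqrt{P(|Z|>t)}\,dt.$$
We prove that this is the right order under the flat prior. The integral stays bounded exactly when $Z$ is in the Lorentz space $L_{2,1}$, a condition familiar from the multiplier central limit theorem (Ledoux and Talagrand, 1986). Finite variance does not imply it, and this accounts for the logarithms in the table.

We know of no earlier improvement of Kenney's theorem for his class of methods. Zuk, Ein-Dor and Domany (2007) compute the expected number of pairs misranked by value ranking with normal errors. Kenney, He and Gu (2016) study the effect of a wrong prior on posterior mean ranking. Coey and Hung (2022), Chen (2022) and Gu and Koenker (2023) analyse particular empirical Bayes selection rules, rather than the worst case over a class of losses. The square root in our upper bound comes from the usual margin argument (Tsybakov, 2004; for ranking, Cl\'emen\c{c}on, Lugosi and Vayatis, 2008). Applied to expectations, that argument gives the exponent $1/2$, and hence the total loss condition $p^4\bs\to0$. To reach the exact condition, we apply it to each data set separately.

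The paper is organised as follows. Section~\ref{Framework} states the assumptions and bounds the tails of the posterior distribution. Section~\ref{Main} proves the upper and lower bounds. Section~\ref{Examples} gives the examples that establish the table, and an example with a monotone loss. Section~\ref{Conclusions} discusses what remains open.

\section{Framework for Ranking Estimators}\label{Framework}

We use the model of Kenney (2019). The true values $\Theta_1,\Theta_2,\ldots$ are i.i.d.\ with a bounded density and finite variance. At stage $p$, the standard errors $\sigma_{ip}\in[0,1]$ are i.i.d., independent of the true values, with mean $\bs_p>0$. Given these, the estimates $X_{ip}$ are independent, with mean $\Theta_i$ and standard deviation $\sigma_{ip}$. They come from a known family of distributions indexed by $(\theta,\sigma)$, which does not depend on $p$. We call this a \emph{ranking problem}, and usually drop the subscript $p$. Bounds on the density and on the standard errors are also needed in Kenney's Lemmas 3.4 and 2.6 respectively.

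The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $p$ or on the distribution of the $\sigma_{ip}$.

\subsection{Regularity Conditions on the Prior}

Write $x+\sigma Y_{x,\sigma}$ for a random variable following the posterior distribution of $\Theta$ given $X=x$ under the flat prior. For errors of the form $X=\Theta+\sigma Z$, we have $Y_{x,\sigma}=-Z$ in distribution. An \emph{estimating prior} is a fixed positive function $\pi$, and it is \emph{proper} if it is integrable. The corresponding posterior $Q_{x,\sigma}$ is the distribution of $x+\sigma Y_{x,\sigma}$ reweighted by $\pi$. When $\sigma=0$ it is a point mass at $x$.

We write $T_1,\ldots,T_p$ for independent draws from the posteriors of the units. We write $Q$ and $\E_Q$ for probability and expectation over these draws, with everything else held fixed. Let
$$\psi(t)=\sup_{x,\sigma}\E\big(Y_{x,\sigma}^2-t^2\big)_+,\qquad \upi(t)=\pi(t)\wedge\pi(-t).$$

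\begin{definition}\label{PriorDef}
The prior $\pi$ is \emph{quasiunimodal} if it is within constant factors of a function that is non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. It is \emph{tail-dominating} if there are constants $r,r'>0$ such that $\psi(t)\leqslant r't\,\upi(rt)$ for all $t\geqslant1$.
\end{definition}

The first condition is equivalent to Kenney's, by his Lemma 2.3. The second is a corrected form of his Definition 2.4, which asks for the inequality whenever $t>0$ and $x>t\sigma$. No bounded $\pi$ satisfies that as $t\to0$. His proofs use the inequality for large $t$ and for observations of either sign, and this is the form we adopt. The flat prior satisfies both conditions whenever $\E Y_{x,\sigma}^2$ is bounded.

The rate of convergence will depend on the posterior through the function
$$H(N)=1+\sup_{0<\sigma\leqslant1}\E\, J_\sigma\big(X,N\wedge\sigma^{-1/2}\big),\qquad J_\sigma(x,N)=\int_0^N\sqrt{Q_{x,\sigma}(|T-x|>t\sigma)}\,dt,$$
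where $X$ is the estimate for a unit with standard error $\sigma$. Since the integrand is non-increasing, $H(N)$ is non-decreasing and $H(N)/N$ is non-increasing. For the flat prior and $X=\Theta+\sigma Z$ with a fixed distribution for $Z$, the function $H$ equals
$$H_Z(N)=1+\int_0^N\sqrt{P(|Z|>t)}\,dt.$$

Part (i) of the next lemma is essentially Kenney's Lemma 2.6.

\begin{lemma}\label{Tails}
Let $\pi$ be quasiunimodal and tail-dominating. Then
\begin{enumerate}[(i)]
\item $\E_Q(T-x)^2\leqslant C\sigma^2(1+|x|)^2$ for $T\sim Q_{x,\sigma}$;
\item $H(N)=O(\sqrt{\log N})$ as $N\to\infty$;
\item if the errors are normal, then $H$ is bounded;
\item if $\pi$ is proper, then $H(N)=o(\sqrt{\log\log N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $\pi$ by a bounded factor changes every posterior probability by a bounded factor, so we may assume that $\pi$ is unimodal with mode $0$. Let $\zeta=|T-x|/\sigma$. Since $\E Y^2\leqslant1+\psi(1)$, there is a constant $c_1$ with $P(|Y|\leqslant c_1)\geqslant\frac12$. The normalising constant $\E\pi(x+\sigma Y)$ is then at least $\frac12\pi_*(x)$, where $\pi_*(x)=\inf\{\pi(\theta):|\theta-x|\leqslant c_1\sigma\}$. Thus for $t\geqslant1$,
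\begin{equation}\label{PostTail}
Q(\zeta>t)\leqslant\frac{C\,P(|Y|>t)}{\pi_*(x)},\qquad
\E_Q(\zeta^2-t^2)_+\leqslant\frac{Ct\,\upi(rt)}{\pi_*(x)}.
\end{equation}
For any random variable $\xi\geqslant0$ we have $\E(\xi^2-u^2)_+=\int_u^\infty2tP(\xi>t)\,dt$. By Cauchy--Schwarz, for $0<u<u'$,
\begin{equation}\label{CS}
\int_u^{u'}\sqrt{P(\xi>t)}\,dt\leqslant\sqrt{\E(\xi^2-u^2)_+\,\log(u'/u)}.
\end{equation}

(i) Let $t_x=1+(|x|+c_1)/r$. Then $\pi_*(x)\geqslant\upi(rt_x)$, so \eqref{PostTail} gives $\E_Q\zeta^2\leqslant t_x^2+Ct_x$.

(ii) By (i) and \eqref{CS}, for $N\geqslant1$,
\begin{equation}\label{Crude}
J_\sigma(x,N)\leqslant1+C(1+|x|)\sqrt{\log N}.
\end{equation}
The claim follows, because $\E X^2$ is bounded.

(iii) Here $Y$ is standard normal, so $\psi(t)\geqslant3P(|Y|>2t)\geqslant e^{-Ct^2}$ for $t\geqslant1$. Tail domination gives $\pi_*(x)\geqslant\psi(t_x)/(r't_x)\geqslant e^{-Ct_x^2}$. By \eqref{PostTail}, $Q(\zeta>t)\leqslant1\wedge e^{Ct_x^2-t^2/2}$, so $J_\sigma(x,N)\leqslant Ct_x$ for all $N$.

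(iv) It is enough to show that $\E J_\sigma(X,N)=o(\sqrt{\log\log N})$ uniformly over $\sigma\leqslant N^{-2}$. Since $\pi$ is proper, $\int_1^\infty\psi(t)t^{-1}\,dt<\infty$. As $\psi$ is non-increasing, it follows that $\sum_k2^k\psi(u_k)<\infty$, where $u_k=\exp(2^k)$. The first $n$ terms of a square-summable sequence have sum $o(\sqrt n)$. Applying \eqref{CS} on each interval $[u_k,u_{k+1}]$ therefore gives, uniformly in $x$ and $\sigma$,
\begin{equation}\label{LikTail}
\int_0^N\sqrt{P(|Y|>t)}\,dt\leqslant e+\sum_{0\leqslant k\leqslant\log_2\log N}\sqrt{2^k\psi(u_k)}=o\big(\sqrt{\log\log N}\big).
\end{equation}

Let $N$ be large, let $I_x=[x-N^{-1},x+N^{-1}]$, and let $\pi_N(x)=\inf_{I_x}\pi$. Since $N\sigma\leqslant N^{-1}$, we have $\pi_N(x)\leqslant\pi_*(x)$. Call $x$ \emph{steep} if $\sup_{I_x}\pi>2\pi_N(x)$.

Steep points are rare. If $x$ is steep and $u\leqslant\pi_N(x)\leqslant u'$, then $I_x$ contains an endpoint of one of the intervals $\{\pi\geqslant2^ju\}$ with $1\leqslant j\leqslant1+\log_2(u'/u)$. For any point $y$,
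$$P(|X-y|\leqslant N^{-1})\leqslant P(|\Theta-y|\leqslant2N^{-1})+\sigma^2N^2\leqslant C/N.$$
Hence
\begin{equation}\label{Steep}
P\big(X\textrm{ is steep and }u\leqslant\pi_N(X)\leqslant u'\big)\leqslant C\big(1+\log(u'/u)\big)/N.
\end{equation}
On a fixed compact set, $\pi_N$ is bounded above and below. Since $\E X^2$ is bounded, \eqref{Steep} shows that $P(X\textrm{ is steep})\to0$ uniformly. Put $u=\upi(1+\log N)$. There are three cases.

If $x$ is not steep, then $Q(t<\zeta\leqslant N)\leqslant4P(|Y|>t)$, while $Q(\zeta>N)\leqslant C(1+|x|)^2N^{-2}$ by (i). So \eqref{LikTail} gives $J_\sigma(x,N)\leqslant o(\sqrt{\log\log N})+C(1+|x|)$.

If $x$ is steep and $\pi_N(x)\geqslant Nu$, let $t_*=(1+\log N)/r$. By \eqref{PostTail}, $\E_Q(\zeta^2-t_*^2)_+\leqslant Ct_*/N$. Using \eqref{Crude} on $[0,t_*]$ and \eqref{CS} on $[t_*,N]$, we get $J_\sigma(x,N)\leqslant C(1+|x|)\sqrt{\log\log N}$. This case has probability tending to $0$, so by Cauchy--Schwarz it contributes $o(\sqrt{\log\log N})$ to the expectation.

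If $x$ is steep and $\pi_N(x)<Nu$, then either $|x|>\log N$ or $\pi_N(x)\geqslant u$. By Chebyshev's inequality and \eqref{Steep}, this case has probability at most $C(\log N)^{-2}$. By \eqref{Crude} and Cauchy--Schwarz, it contributes $o(1)$.
\end{proof}

\subsection{Regularity Conditions on Loss Functions}

A ranking is a permutation $\rho$, where $\rho(i)$ is the position given to unit $i$. We write $\theta_\rho=(\theta_{\rho^{-1}(1)},\ldots,\theta_{\rho^{-1}(p)})$. The following notions are Kenney's, up to renaming constants.

\begin{definition}
A pairwise loss $l(x,y)$, equal to zero for $x\geqslant y$, is \emph{restrained} if it is non-increasing in $x$ and non-decreasing in $y$, and on $\{x<y\}$ it is $\lambda$-Lipschitz and satisfies
$$b\big((y-x)\wedge1\big)\leqslant l(x,y)\leqslant D+\lambda(y-x),$$
for some positive constants $b,D,\lambda$. It generates the \emph{additive} loss $A(\theta)=\sum_{i<j}l(\theta_i,\theta_j)$. A sequence of losses $R_p:{\mathbb R}^p\to{\mathbb R}$ is \emph{regular} with scale $s(p)$ if $cs(p)A\leqslant R_p\leqslant Cs(p)A$ for some such $A$. A ranking method is \emph{standard} if it minimises $\E_QR_p(T_\rho)$ over $\rho$, for a regular loss and a quasiunimodal tail-dominating prior.
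\end{definition}

Our results hold however ties between minimisers are broken. Write $\cA(\rho)=\E_QA(T_\rho)$. The ranking $\hat\rho$ chosen by a standard method satisfies
\begin{equation}\label{Approx}
\cA(\hat\rho)\leqslant\kappa\min_\rho\cA(\rho)
\end{equation}
for a constant $\kappa\geqslant1$.

\begin{lemma}\label{Pairwise}
Let $l$ be restrained, and let $x<y$, $g=y-x$ and $\bar g=g\wedge1$. Let $T,T'$ be random variables with $\E(T-x)^2=\tau^2$ and $\E(T'-y)^2=\tau'^2$.
\begin{enumerate}[(i)]
\item $\E l(T',T)\leqslant DP(|T-x|>\frac g2)+DP(|T'-y|>\frac g2)+\lambda\big(\tau\wedge\frac{\tau^2}g\big)+\lambda\big(\tau'\wedge\frac{\tau'^2}g\big)$.
\item There is a constant $M_0$, depending only on $l$ and $\kappa$, such that if $M_0(\tau+\tau')\leqslant\bar g$, then
$$\E l(T,T')\geqslant\kappa\,\E l(T',T)+\tfrac12b\bar g.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=|T-x|+|T'-y|$. We can have $T'\leqslant T$ only if $\Delta\geqslant g$.

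(i) We have $l(T',T)\leqslant D1_{\Delta>g}+\lambda(|T-x|-\frac g2)_++\lambda(|T'-y|-\frac g2)_+$. Now use $(u-\frac g2)_+\leqslant u\wedge\frac{u^2}g$ for $u\geqslant0$.

(ii) Let $\ell=l(x,y)\geqslant b\bar g$. The Lipschitz condition gives $l(T,T')\geqslant\ell1_{\Delta<g}-\lambda\Delta$. When $T'<T$, it gives $l(T',T)\leqslant\ell+\lambda(\Delta+2g)$, so in all cases $l(T',T)\leqslant\ell1_{\Delta\geqslant g}+3\lambda\Delta$. Since $\E\Delta\leqslant\bar g/M_0$,
$$\E l(T,T')-\kappa\,\E l(T',T)\geqslant\ell\Big(1-\frac{1+\kappa}{M_0}\Big)-\frac{(1+3\kappa)\lambda\bar g}{M_0}.$$
This is at least $\frac12b\bar g$ for large $M_0$.
\end{proof}

\section{Main Theorems}\label{Main}

\subsection{Consistency Framework}

The loss used to evaluate a method may differ from the loss that it minimises. We call a method \emph{consistent at scale $s(p)$} if $\E L_p(\Theta_{\hat\rho})\to0$ for every regular loss $L_p$ with that scale. \emph{Total loss} consistency is the case $s(p)=1$, and \emph{per-unit} consistency is the case $s(p)=p^{-1}$.

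Let $\cM$ be the set of unordered pairs misranked by $\hat\rho$, and let $g_{ij}=|\Theta_i-\Theta_j|$. Every regular loss is at most $Cs(p)\sum_{\cM}(1+g_{ij})$. On the other hand, $s(p)|\cM|$ is itself a regular loss. We therefore bound the first quantity from above and the second from below. Both bounds involve
$$\Psi_p(\mu;H)=p\min\Big\{\sqrt\mu,\ \mu H\big(p\wedge\mu^{-1}\big)\Big\}.$$

\subsection{Upper Bound}

\begin{theorem}\label{Upper}
Consider any ranking problem and any quasiunimodal tail-dominating prior. Every ranking satisfying \eqref{Approx} for a restrained pairwise loss, and in particular every standard method, satisfies
$$\E\sum_{\{i,j\}\in\cM}(1+g_{ij})\leqslant C\,\Psi_p\big(p^2\bs_p;H\big).$$
\end{theorem}

\begin{proof}
We condition on the standard errors, put $\mu=p\sum_i\sigma_i$, and prove the bound $C\Psi_p(\mu;H)$. This is enough: $\Psi_p$ is non-decreasing in $\mu$ and $\Psi_p/\mu$ is non-increasing, so $\Psi_p(\mu;H)\leqslant(1+\mu/\E\mu)\Psi_p(\E\mu;H)$. If $\mu=0$ then $\cM$ is empty, so assume $\mu>0$. Since $\mu\leqslant p^2$, we have $\mu\leqslant\Psi_p(\mu;H)$.

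Let $\tau_i^2=\E_Q(T_i-\Theta_i)^2$, and let $\bar g_{ij}=g_{ij}\wedge1$. Lemma~\ref{Tails}(i) gives $\E\tau_i^2\leqslant C\sigma_i^2$. We will use repeatedly that $g_{ij}$ has a bounded density conditional on the values and estimates of all units other than $j$.

Call a pair \emph{close} if $\bar g_{ij}<M_0(\tau_i+\tau_j)$. Since $P(\bar g_{ij}<2M_0\tau_i)\leqslant C\sigma_i$, the expected number of close pairs is at most $C\mu$. Let $\cM'$ be the set of misranked pairs that are not close.

Let $v_{ij}$ be the posterior expected pairwise loss from putting $i$ and $j$ in their true order. Define
$$U=\frac{2\kappa}b\sum_{i<j}v_{ij},\qquad U_{ij}=U-\frac{2\kappa}bv_{ij}.$$
Comparing $\hat\rho$ with the true ranking in \eqref{Approx}, and using Lemma~\ref{Pairwise}(ii), gives $\sum_{\cM'}(\kappa v_{ij}+\frac12b\bar g_{ij})\leqslant\kappa\sum_{i<j}v_{ij}$. Therefore
\begin{equation}\label{Budget}
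\sum_{\cM'}\bar g_{ij}\leqslant U,\qquad\textrm{and}\qquad\bar g_{ij}\leqslant U_{ij}\quad\textrm{for each }\{i,j\}\in\cM'.
\end{equation}

\emph{Step 1: counting misranked pairs.} Let $\varphi(u)=p^2u\wedge p\sqrt u$. This function is increasing, concave and subadditive. We claim that
\begin{equation}\label{Count}
|\cM'|\leqslant2\varphi(U)+\big|\big\{\{i,j\}:\bar g_{ij}\leqslant2p^{-2}\varphi(U_{ij})\big\}\big|.
\end{equation}
If $U\leqslant p^{-2}$, this follows from the second part of \eqref{Budget}. If $U>p^{-2}$, then $\varphi(U)=p\sqrt U>1$. By the first part of \eqref{Budget}, at most $\varphi(U)$ pairs in $\cM'$ have $\bar g_{ij}>p^{-2}\varphi(U)$. At most one pair has $U_{ij}<U/2$, and every other pair has $\varphi(U)\leqslant2\varphi(U_{ij})$. This proves \eqref{Count}.

Let $U^{(j)}$ be the part of the sum $U$ coming from pairs that do not contain $j$. Then $U_{ij}\leqslant U^{(i)}+U^{(j)}$. Since $U^{(j)}$ does not depend on unit $j$,
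$$P\big(\bar g_{ij}\leqslant4p^{-2}\varphi(U^{(j)})\big)\leqslant Cp^{-2}\,\E\varphi(U),$$
and the same holds with $U^{(i)}$. Summing over pairs in \eqref{Count} gives $\E|\cM'|\leqslant C\,\E\varphi(U)$.

\emph{Step 2: bounding $\E\varphi(U)$.} By Lemma~\ref{Pairwise}(i), $U\leqslant C\sum_{i\ne j}(a_{ij}+a'_{ij})$, where
$$a_{ij}=Q\big(|T_i-\Theta_i|>g_{ij}/2\big),\qquad a'_{ij}=\tau_i\wedge\frac{\tau_i^2}{g_{ij}}.$$
Both terms vanish if $\sigma_i=0$. The average of $a_{ij}$ over $\Theta_j$ is at most $C\tau_i$. So $\E U\leqslant C\mu$, and Jensen's inequality gives $\E\varphi(U)\leqslant Cp\sqrt\mu$.

For the other bound, let $N=p\wedge\mu^{-1}$. Then $N^2\sigma_i\leqslant p\sigma_i/\mu\leqslant1$, so $1+\E J_{\sigma_i}(X_i,N)\leqslant H(N)$. We have
$$a_{ij}\leqslant1\{g_{ij}\leqslant4|X_i-\Theta_i|\}+Q\big(|T_i-X_i|>g_{ij}/4\big)\qquad\textrm{and}\qquad a_{ij}\leqslant4\tau_i^2g_{ij}^{-2}.$$
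Integrating over $\Theta_j$ first, we obtain
$$\E\big(\sqrt{a_{ij}}\,;\,g_{ij}\leqslant N\sigma_i\big)\leqslant C\sigma_iH(N),\qquad
\E\big(a_{ij}\,;\,g_{ij}>N\sigma_i\big)\leqslant\frac{C\sigma_i}N,\qquad
\E\sqrt{a'_{ij}}\leqslant\E\big(\tau_ig_{ij}^{-1/2}\big)\leqslant C\sigma_i.$$
Now use subadditivity. Apply $\varphi(u)\leqslant p\sqrt u$ to each term of the first and third kinds, and Jensen's inequality to the sum of the terms of the second kind. This gives
$$\E\varphi(U)\leqslant Cp\mu H(N)+C\varphi(\mu/N).$$
For both $N=p$ and $N=\mu^{-1}$ we have $\varphi(\mu/N)\leqslant p\mu$. We have therefore shown that $\E|\cM|\leqslant C\Psi_p(\mu;H)$.

\emph{Step 3: large gaps.} It remains to bound $S=\sum_{\cM_1}g_{ij}$, where $\cM_1$ is the set of misranked pairs with $g_{ij}>1$. A close pair in $\cM_1$ has $1<M_0(\tau_i+\tau_j)$. Together with \eqref{Budget}, this gives
$$|\cM_1|\leqslant C\sum_{i\ne j}(a_{ij}+\tau_i).$$
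So $\E|\cM_1|\leqslant C\mu$, and by Cauchy--Schwarz, $\E S\leqslant\big(\E|\cM_1|\,\E\sum_{i<j}g_{ij}^2\big)^{1/2}\leqslant Cp\sqrt\mu$.

We also have $S\leqslant|\cM_1|\sum_k|\Theta_k|$. For every $k$, Cauchy--Schwarz gives $\E\tau_i|\Theta_k|\leqslant C\sigma_i$. The same bound holds for $\E a_{ij}|\Theta_k|$. For $k\ne j$, this follows by integrating over $\Theta_j$ first. For $k=j$, it follows from $|\Theta_j|\leqslant|\Theta_i|+g_{ij}$ and $g_{ij}a_{ij}\leqslant2\tau_i$. Hence $\E S\leqslant Cp\mu$, which completes the proof.
\end{proof}

\subsection{Lower Bound}

For the lower bound we use problems in which all the posteriors have the same shape.

\begin{definition}\label{Translation}
A problem and a prior are of \emph{translation type} if all units at stage $p$ have the same standard error $\sigma=\sigma_p\to0$, and there is a constant $c_0>0$ such that the following hold at every stage.
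\begin{itemize}
\item The posterior of unit $i$ is almost surely the distribution of $m_i-\sigma Z$, where $m_i=m(X_i)$. The function $m$ and the distribution of $Z$ may depend on $\sigma$.
\item $\E Z=0$, $\E Z^2\leqslant1$ and $\E|Z|\geqslant c_0$.
\item The density of $m_i$ is at most $1$ everywhere and at least $c_0$ on $[-3,3]$, and $\E|m_i-\Theta_i|\leqslant\sigma$.
\end{itemize}
\end{definition}

In this subsection the problem is of translation type, $p$ is large, and $\mu=p^2\sigma$. We let $A$ be the additive loss generated by the restrained pairwise loss
\begin{equation}\label{BaseLoss}
l(x,y)=(y-x)+(y_+\wedge1)\qquad\textrm{for }x<y.
\end{equation}
Thus a misranking costs the gap between the units, plus a surcharge if the better unit has a positive value. Let $\rho_0$ rank the units by decreasing $m_i$, and let $d(\rho)$ be the number of pairs on which $\rho$ and $\rho_0$ disagree.

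\begin{lemma}\label{Cheap}
The ranking $\rho_0$ minimises $\cA$. There is a constant $C_1$ such that, whenever $1\vee p^2\sigma^2\leqslant k\leqslant c_0^2p^2/8$, the following holds with probability at least $1-C_1(k^{-1}+p^{-1})$. There is a ranking $\rho_1$, differing from $\rho_0$ only on pairs with $m_i,m_j\in[-3,-2]$, such that
$$d(\rho_1)\geqslant k\qquad\textrm{and}\qquad\cA(\rho_1)\leqslant\cA(\rho_0)+C_1k^2/p^2.$$
The same is true conditionally on any values $m_1,m_2\in[2,3]$.
\end{lemma}

\begin{proof}
The posteriors are translates of each other and $l$ is monotone in each argument, so $\rho_0$ puts every pair in its cheaper order.

Divide $[-3,-2]$ into $n=\lfloor c_0^2p^2/(8k)\rfloor$ equal cells, and obtain $\rho_1$ by reversing $\rho_0$ within each cell. Then $d(\rho_1)$ is the number of pairs sharing a cell. Each cell has probability between $c_0/n$ and $1/n$. So, with or without the conditioning,
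$$2k\leqslant\E d(\rho_1)\leqslant Ck,\qquad \operatorname{Var}d(\rho_1)\leqslant\E d(\rho_1)+p^3/n^2\leqslant C(k+k^2/p).$$
By Chebyshev's inequality, $k\leqslant d(\rho_1)\leqslant Ck$ with the stated probability. Since $l(x,y)-l(y,x)\leqslant y-x+1_{y>0}$, each reversed pair adds at most $1/n+\sigma^2\leqslant Ck/p^2$ to $\cA$.
\end{proof}

Let $W$ be the difference of two independent copies of $Z$, and let $q(t)=P(|W|\geqslant t)$. The next lemma shows that a fixed fraction of $H_Z$ comes from points where $q$ is neither very small nor falling quickly.

\begin{lemma}\label{GoodScales}
For every $M>0$ there are $\gamma\in(0,\frac1{32}]$ and $c>0$, depending only on $M$ and $c_0$, such that for all $N\geqslant1/\gamma$, the set
$$\cT=\big\{t\in(0,\gamma N]:\ q(3t)\geqslant q(t)/36,\ \ q(t)\geqslant M^2/N^2\big\}$$
satisfies $\int_\cT\sqrt{q(t)}\,dt\geqslant cH_Z(N)$.
\end{lemma}

\begin{proof}
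Let $I(u)=\int_0^u\sqrt{q(t)}\,dt$. Since $\E|W|\geqslant c_0$ and $\E W^2\leqslant2$, the Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
q(c_0/2)\geqslant c_0^2/8.
\end{equation}
So $I(1)\geqslant c_0^2/6$. Also $q(t)\geqslant\frac34P(|Z|>t+2)$, so $H_Z(N)\leqslant3+2I(N)\leqslant CI(N)$.

Choose $\gamma$ with $\gamma M\leqslant c_0^2/72$. We have $\int_0^{\gamma N}\sqrt{q(3t)}\,dt\geqslant I(\gamma N)/3$. The points failing the first condition for $\cT$ contribute at most $I(\gamma N)/6$ to this integral. Those failing the second contribute at most $\gamma M\leqslant I(\gamma N)/12$. Therefore
$$\int_\cT\sqrt{q(t)}\,dt\geqslant\int_\cT\sqrt{q(3t)}\,dt\geqslant\frac{I(\gamma N)}{12}\geqslant\frac{\gamma I(N)}{12},$$
where the last step uses the concavity of $I$.
\end{proof}

\begin{theorem}\label{Lower}
For any problem and prior of translation type, and any $\epsilon\in(0,1)$, there are losses $R_p$ with $(1-\epsilon)A\leqslant R_p\leqslant A$ such that, for all large $p$, every ranking minimising $\E_QR_p(T_\rho)$ satisfies
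$$\E|\cM|\geqslant c\,\Psi_p\big(p^2\sigma_p;H_Z\big).$$
\end{theorem}

\begin{proof}
The ranking $\rho_0$ can misrank a pair only if $g_{ij}\leqslant2|m_i-\Theta_i|$ or $g_{ij}\leqslant2|m_j-\Theta_j|$. It therefore misranks at most $C\mu$ pairs on average. Since $p\to\infty$ and $\sigma\to0$, this is $o(\Psi_p(\mu;H_Z))$. So it is enough to prove the lower bound for $\E d(\hat\rho)$.

For $\theta\in{\mathbb R}^p$, let $K(\theta)=|\{i<j:\theta_i<\theta_j\}|$ and $G(\theta)=\min_{i\ne j}|\theta_i-\theta_j|$. Our losses have the form
\begin{equation}\label{BadLoss}
R_p=A-\epsilon v\,1\{A\geqslant v,\ K\geqslant k(G)\}
\end{equation}
for a number $v>0$ and a function $k$. Any such loss lies between $(1-\epsilon)A$ and $A$. We call the indicated event the \emph{discount}. We will show that a ranking $\rho_1$ from Lemma~\ref{Cheap} receives the discount often enough to beat every ranking near $\rho_0$.

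Choose $\delta>0$ with $4C_1\delta^2<\epsilon/200$. Then choose $M\geqslant500$ with $\delta M\geqslant40\vee8C_1$, and take $\gamma$ from Lemma~\ref{GoodScales}. Write $T_i=m_i-\sigma Z_i$.

\medskip
\emph{Case 1: $\mu\leqslant\gamma$.} Let $N=p\wedge\mu^{-1}$, which is at least $1/\gamma$. Take
$$v=1,\qquad k(G)=\delta p\sqrt{q\big(G/(2\sigma)\big)}.$$
Condition on $m_1,m_2\in[2,3]$ with $m_1-m_2=\sigma t$ for some $t\in\cT$. Let $k_t=\delta p\sqrt{q(t)}$, so that $k_t\geqslant\delta M$.

For each pair other than $\{1,2\}$, the gap $|m_i-m_j|$ has conditional density at most $2$. The probability that one of these gaps is less than $1/(8p^2)$ is at most $\frac18$. The sum of the inverse squares of the remaining gaps has mean at most $8p^4$. So with probability at least $\frac34$,
\begin{equation}\label{Isolated}
\sum_{\{i,j\}\ne\{1,2\}}(m_i-m_j)^{-2}\leqslant64p^4.
\end{equation}
Also with probability at least $\frac34$, Lemma~\ref{Cheap} provides a ranking $\rho_1$ with $d(\rho_1)\geqslant2k_t$ and $\cA(\rho_1)<\cA(\rho_0)+\epsilon q(t)/200$. Fix data for which both events occur. By \eqref{Isolated}, every gap other than $m_1-m_2$ is at least $1/(8p^2)$. This is at least $4\sigma t$, because $\sigma t\leqslant\gamma/p^2$.

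Let $E$ be the posterior event that $T_2<1$, or that $\sigma|Z_i-Z_j|\geqslant\frac12|m_i-m_j|$ for some pair other than $\{1,2\}$. By Chebyshev's inequality and \eqref{Isolated},
$$Q(E)\leqslant\sigma^2+512\mu^2\leqslant\frac{513}{N^2}\leqslant\frac{513\,q(t)}{M^2}\leqslant\frac{q(t)}{400}.$$
Outside $E$, every pair other than $\{1,2\}$ has its posterior draws in the order given by $\rho_0$, and at least $2\sigma t$ apart. In particular $|K(T_\rho)-d(\rho)|\leqslant1$ for every $\rho$. For the remaining pair, $T_2-T_1=\sigma(W-t)$, where $W=Z_1-Z_2$.

Suppose that $W\geqslant3t$ and $E$ does not occur. The ranking $\rho_1$ puts unit 1 before unit 2, so $A(T_{\rho_1})\geqslant l(T_1,T_2)\geqslant1$. Moreover $G\geqslant2\sigma t$, so $k(G)\leqslant k_t\leqslant K(T_{\rho_1})$. Thus $\rho_1$ receives the discount with posterior probability at least
$$\frac{q(3t)}2-Q(E)\geqslant\frac{q(t)}{72}-\frac{q(t)}{400}>\frac{q(t)}{100}.$$
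It follows that $\E_QR_p(T_{\rho_1})<\cA(\rho_0)-\epsilon q(t)/200$.

Now let $\rho$ be any ranking with $d(\rho)\leqslant k_t/40$. Outside $E$ we have $K(T_\rho)\leqslant k_t/20$, so the discount requires $q(G/(2\sigma))\leqslant q(t)/400$. Since $G\leqslant\sigma|W-t|\leqslant2\sigma(t\vee|W|)$, this forces $q(|W|)\leqslant q(t)/400$. By the definition of $q$, that has probability at most $q(t)/400$. So $\rho$ receives the discount with probability at most $q(t)/200$, and $\E_QR_p(T_\rho)\geqslant\cA(\rho_0)-\epsilon q(t)/200$. Hence $\rho$ is not a minimiser, and $d(\hat\rho)>k_t/40$.

The same argument applies with any ordered pair in place of $(1,2)$. The resulting events are disjoint, because the chosen pair has the smallest gap. Integrating over $m_2\in[2,\frac52]$ and $t\in\cT$, and using Lemma~\ref{GoodScales}, we get
$$\E d(\hat\rho)\geqslant p(p-1)\cdot\frac{c_0^2\sigma}2\cdot\frac12\int_\cT\frac{k_t}{40}\,dt\geqslant cp\mu H_Z(N).$$

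\medskip
\emph{Case 2: $\mu>\gamma$.} Let $F_+$ be the number of pairs with $m_i,m_j\in[2,3]$, $0<m_i-m_j<c_0\sigma/2$ and $T_j>T_i\vee1$. Under the joint distribution of the data and the posterior draws, \eqref{PZ} gives $\E F_+\geqslant2v$, where $v$ is a small constant multiple of $\mu$. Since $F_+$ is at most the number of pairs with $|m_i-m_j|\leqslant\sigma$,
$$\E F_+^2\leqslant C(p^2\sigma+p^3\sigma^2+p^4\sigma^2)\leqslant C\mu^2.$$
By the Paley--Zygmund inequality, $P(F_+\geqslant v)\geqslant4\alpha$ for a constant $\alpha>0$. So with probability at least $2\alpha$, the data satisfy $Q(F_+\geqslant v)\geqslant2\alpha$.

In \eqref{BadLoss} we use this $v$ and the constant function $k=\eta p\sqrt\mu$, where $\eta>0$ is a constant with $4C_1\eta^2\mu<\epsilon v\alpha$. Let $F$ be the number of pairs with $|m_i-m_j|\leqslant\sigma|Z_i-Z_j|$. Then $|K(T_\rho)-d(\rho)|\leqslant F$ for every $\rho$, and $\E F\leqslant C\mu=o(k)$. So with probability tending to $1$, we have $Q(F>k/4)\leqslant\alpha/2$. Also with probability tending to $1$, Lemma~\ref{Cheap} provides $\rho_1$ with $d(\rho_1)\geqslant2k$ and $\cA(\rho_1)<\cA(\rho_0)+\epsilon v\alpha$.

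All three events occur with probability at least $\alpha$. When they do, $\rho_1$ receives the discount with posterior probability at least $3\alpha/2$, because $A(T_{\rho_1})\geqslant F_+$. A ranking with $d(\rho)\leqslant k/2$ receives it with probability at most $\alpha/2$, and is therefore worse than $\rho_1$. Hence $\E d(\hat\rho)\geqslant\alpha k/2=cp\sqrt\mu$.
\end{proof}

For location-scale errors, the two bounds determine the worst case completely.

\begin{theorem}\label{Exact}
Let $Z$ have any fixed distribution with mean $0$ and variance $1$. Suppose that $\Theta_i\sim N(0,1)$, that $X_{ip}=\Theta_i+\sigma_pZ_i$ with $\sigma_p\to0$, and that the prior is flat. Then the Bayesian ranking for every regular loss has
$$\E|\cM|\leqslant C\min\left\{p^2\sqrt{\sigma_p},\ \ p^3\sigma_p\left(1+\int_0^{p\wedge(p^2\sigma_p)^{-1}}\sqrt{P(|Z|>t)}\,dt\right)\right\},$$
and for some regular loss the reverse inequality holds for all large $p$, with a different constant.
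\end{theorem}

\begin{proof}
The flat prior is tail-dominating, and $H=H_Z$. The problem is of translation type with $m_i=X_i$. Apply Theorems~\ref{Upper} and~\ref{Lower}.
\end{proof}

\section{Examples}\label{Examples}

We now derive the table in the introduction. In Theorems~\ref{Normal} and~\ref{General}, we fix a sequence $\bs_p\to0$ in $(0,1]$, and consider all ranking problems with $\E\sigma_{ip}=\bs_p$.

\subsection{Normal Error}

\begin{theorem}\label{Normal}
All standard methods are consistent at scale $s(p)$ in all problems with normal errors if and only if
$$s(p)\min\big\{p^2\sqrt{\bs_p},\ p^3\bs_p\big\}\to0.$$
The condition is necessary even when the standard errors are equal, and the true and estimating priors are both standard normal.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{Upper} and Lemma~\ref{Tails}(iii). For necessity, let both priors have the standard normal density $\phi$, and let every standard error be $\sigma=\bs_p$. The prior is tail-dominating, since $\psi(t)\leqslant\E(Y^2;|Y|>t)\leqslant4t\phi(t)$ for $t\geqslant1$. The problem is of translation type with $m_i=X_i/(1+\sigma^2)$ and $Z\sim N(0,(1+\sigma^2)^{-1})$, so Theorem~\ref{Lower} applies.
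\end{proof}

By Theorem~\ref{Upper}, the condition $s(p)p^2\bs_p^{1/2}\to0$ is sufficient for any error distribution. Taking $s(p)=p^{-1}$ and $\bs_p=p^{-2}$ in Theorem~\ref{Normal} shows that no larger exponent is sufficient. The same two results give the per-unit column of the table.

Kenney's Theorem 3.5 is stated in terms of $\E(\sigma_{ip})^{1/3}$, which we have read as $\bs_p^{1/3}$. The end of its proof uses the smaller quantity $\E(\sigma_{ip}^{1/3})$. With that reading, the conclusion is false.

\begin{proposition}
There is a problem with normal errors and $p^2\,\E(\sigma_{ip}^{1/3})\to0$, and a standard method using the true prior, for which $\E|\cM|\to\infty$.
\end{proposition}

\begin{proof}
Let both priors be standard normal. Let $\sigma_{ip}$ be $1$ with probability $p^{-9/4}$, and $0$ otherwise. Here we let $A$ be generated by $(y-x)_+$. Then the ranking $\rho_0$ by posterior means $m_i$ minimises $\cA$, and reversing a pair costs $|m_i-m_j|$. Use the loss \eqref{BadLoss} with $\epsilon=\frac12$, $v=p/100$ and $k=\eta p^{3/2}$.

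With probability at least $cp^{-5/4}$, all of the following hold. Exactly one unit, say unit 1, has non-zero standard error, and $m_1\in[0,1]$. At least $p/100$ units lie in $[2,3]$. The construction in Lemma~\ref{Cheap}, applied to the other $p-1$ units, gives a ranking $\rho_1$ with $d(\rho_1)\geqslant2k$ and $\cA(\rho_1)\leqslant\cA(\rho_0)+C\eta^2p$.

On this event, $|K(T_\rho)-d(\rho)|\leqslant p$ for every $\rho$. So rankings with $d(\rho)\leqslant k/2$ never receive the discount. The ranking $\rho_1$ receives it whenever $T_1\geqslant4$, which has posterior probability bounded below. For small $\eta$, this forces $d(\hat\rho)>k/2$, and so $|\cM|\geqslant k/2-p$. Hence $\E|\cM|\geqslant cp^{1/4}$.
\end{proof}

\subsection{General Error}

To obtain the logarithmic factors, we spread the error variance over many scales. For $0<\sigma\leqslant1$, let $n=\lfloor\log_4(1/\sigma)\rfloor$, and take weights $\beta_1,\ldots,\beta_n\geqslant0$ with sum at most $1$. Let $\Lambda$ equal $2^j$ with probability $4^{-j}\beta_j$ for $1\leqslant j\leqslant n$, and equal $1$ otherwise. Then $\nu^2=\E\Lambda^2$ lies in $[1,2]$. Let $\xi$ be independent of $\Lambda$ and uniform on $[-\sqrt3,\sqrt3]$, and define
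$$Z=\Lambda\xi/\nu,\qquad X=\Theta+\sigma Z.$$

\begin{lemma}\label{Mixture}
For these errors, let $\Theta$ be uniform on $[-5,5]$, let the estimating prior be constant on $[-9,9]$, and let all standard errors equal $\sigma_p$, where $p^3\sigma_p\to0$. Then there is a regular loss whose Bayesian ranking satisfies, for all large $p$,
$$\E|\cM|\geqslant cp^3\sigma_p\sum_{j\leqslant\log_2p}\sqrt{\beta_j}.$$
\end{lemma}

\begin{proof}
We have $|\sigma Z|<2$. So $|X|<7$, and the posterior is the same as under the flat prior. The density of $X$ is at most $\frac1{10}$, with equality on $[-3,3]$, and $\E|Z|\geqslant\frac12$. Thus the problem is of translation type with $m_i=X_i$.

For large $p$, we have $\mu\leqslant p^{-1}$ and $n\geqslant\log_2p$, and \eqref{CS} gives $H_Z(p)\leqslant\sqrt p$. So $\Psi_p(\mu;H_Z)=p^3\sigma_pH_Z(p)$. Finally, $P(|Z|>2^{j-1})\geqslant\frac12 4^{-j}\beta_j$, so the interval $(2^{j-2},2^{j-1}]$ contributes at least $\sqrt{\beta_j}/6$ to $H_Z(p)$. The result follows from Theorem~\ref{Lower}.
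\end{proof}

\begin{theorem}\label{General}
\begin{enumerate}[(i)]
\item All standard methods are total loss consistent in all problems if and only if $p^3\sqrt{\log p}\,\bs_p\to0$.
\item All standard methods with proper priors are total loss consistent in all problems if and only if $p^3\sqrt{\log\log p}\,\bs_p$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound in Theorem~\ref{Upper} is at most $Cp^3\bs_pH(p)$, so sufficiency follows from parts (ii) and (iv) of Lemma~\ref{Tails}. For necessity, Theorem~\ref{Normal} allows us to assume that $p^3\bs_p\to0$. We apply Lemma~\ref{Mixture} with $\sigma_p=\bs_p$.

(i) Use the flat prior and $\beta_j=1/n$. If the condition fails, then $p^3\sqrt{\log p}\,\bs_p\geqslant c$ along a subsequence. On this subsequence, eventually $\bs_p\geqslant p^{-4}$, so $n\leqslant2\log_2p$. Hence $\sum_{j\leqslant\log_2p}\sqrt{\beta_j}\geqslant c\sqrt{\log p}$, and $\E|\cM|$ does not tend to $0$.

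(ii) If the condition fails, choose $4\leqslant p_1<p_2<\cdots$ with $p_i^3\sqrt{\log\log p_i}\,\bs_{p_i}\geqslant2^i$. Let $n_i=\lfloor\log_2\log_2p_i\rfloor$. For $k\geqslant1$, define
$$w_k=\sum_{i:\,n_i\geqslant k}\frac{4^{-i}}{n_i},\qquad\beta_j=4^{-k}w_k\quad\textrm{for }2^{k-1}\leqslant j<2^k.$$
For each $\sigma$ we use the first $n$ of these weights. We have $\sum_jj\beta_j\leqslant\sum_kw_k=\frac13$. On the other hand,
$$\sum_{j\leqslant\log_2p_i}\sqrt{\beta_j}\geqslant\frac12\sum_{k\leqslant n_i}\sqrt{w_k}\geqslant2^{-i-1}\sqrt{n_i}.$$
So the bound in Lemma~\ref{Mixture} stays away from $0$ along the sequence $p_i$.

It remains to find a suitable proper prior. For $t\geqslant2$ we have $\psi(t)\leqslant\sum_{j:\,2^{j+1}>t}\beta_j$. Since $\sum_jj\beta_j<\infty$, it follows that $\int_1^\infty\psi(t)t^{-1}\,dt<\infty$. Let $\pi(\theta)$ be proportional to $u^{-2}+\psi(u)/u$, where $u=|\theta|\vee9$. This prior is proper, unimodal, constant on $[-9,9]$, and tail-dominating with $r=1$.
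\end{proof}

\subsection{Monotone Loss}

The loss \eqref{BadLoss} can decrease when a ranking is made worse, and one might suspect that this is the only reason for the square root. Call a loss \emph{monotone} if exchanging $\theta_i$ and $\theta_j$, where $i<j$ and $\theta_i<\theta_j$, never increases it. A sum of pairwise losses is monotone if the pairwise loss is non-increasing in $x$ and non-decreasing in $y$. The minimum of two monotone losses is monotone.

\begin{theorem}\label{Monotone}
Suppose that $\sigma_p\to0$ and $p\sigma_p\to\infty$. There is a problem with all standard errors equal to $\sigma_p$, and a standard method with the flat prior and a monotone loss, such that $\E|\cM|\geqslant cp^2\sqrt{\sigma_p}$ for all large $p$.
\end{theorem}

\begin{proof}
Let $\Theta$ be uniform on $[-3,-2]\cup[2,3]$, and let the errors be normal when $\sigma>\frac1{100}$. For smaller $\sigma$, define $h$ by $\sigma=\sqrt6h^2$, and divide the line into cells $[jh,(j+1)h)$. Let $\omega(\theta)$ be $1$ on the lower half of each cell and $-1$ on the upper half. Let $\zeta$ take the values $1,-2,0$ with probabilities $2h^2,h^2,1-3h^2$. Set
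$$X=\theta-\omega(\theta)h\zeta\quad\textrm{if }\theta\leqslant0,\qquad X=\theta\pm\sigma\ \textrm{ with equal probabilities if }\theta>0.$$
In both cases $X$ has mean $\theta$ and variance $\sigma^2$.

The flat prior posterior gives weight proportional to $P(X=x\,|\,\theta)$ to each $\theta$. These weights have sum at least $\frac12$ and second moment about $x$ at most $2\sigma^2$, so the flat prior is tail-dominating. For the values of $x$ that occur, the posterior draw is $T=x+\omega(x)h\zeta<0$ if $x<0$, and $T=x\pm\sigma>1$ if $x>0$.

Let $A$ be generated by \eqref{BaseLoss}, let $\chi(\theta)=\lfloor(\theta\wedge0)/h\rfloor$, and define
$$A'(\theta)=h^{-1}\big|\{i<j:\chi(\theta_i)<\chi(\theta_j)\}\big|,\qquad B=A+A',\qquad R_p=B\wedge MA,$$
where $M\geqslant1$ is a constant chosen below. Then $R_p$ is monotone, and $A\leqslant R_p\leqslant MA$. Write $\cB(\rho)=\E_QB(T_\rho)$ and $\mu=p^2\sigma$.

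Call a pair \emph{split} if its estimates lie in opposite halves of one negative cell. Obtain $\rho_1$ from value ranking by moving the lower half of each negative cell ahead of the upper half. This reverses exactly the split pairs. Reversing a split pair adds at most $h$ to the posterior expectation of $A$. With $\zeta'$ an independent copy of $\zeta$, it reduces the posterior expectation of $A'$ by
$$h^{-1}\big(P(\zeta+\zeta'>0)-P(\zeta+\zeta'<0)\big)=2h-7h^3\geqslant\tfrac32h.$$
For every other pair, the value order is optimal for both $A$ and $A'$. Indeed, for $A$, positive units have translated posteriors and negative units have posterior mean $x$. For $A'$, two positive units or two units in the same half-cell are interchangeable, and otherwise both values of $\chi$ stay unchanged with probability above $\frac12$. Therefore
\begin{equation}\label{Split}
\cB(\rho)\geqslant\cB(\rho_1)+\frac h2\,\big|\{\textrm{split pairs that $\rho$ leaves in value order}\}\big|.
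\end{equation}

A positive pair contributes at most $2$ to $\cB(\rho_1)$, and only if its estimates are within $2\sigma$. A negative pair contributes at most $Ch$, and only if its estimates are within $4h$. Mixed pairs contribute nothing. By Markov's inequality, there is a constant $C_2$ such that $\cB(\rho_1)\leqslant C_2\mu$ with probability at least $\frac34$.

With probability tending to $1$, binomial tail bounds show that every interval of length $h$ contains at most $Cph$ estimates, that there are at least $cp^2h$ split pairs, and that at least $p/3$ estimates are positive. Since $p\sigma\to\infty$, the pigeonhole principle then gives at least $c\mu$ positive pairs within distance $\sigma$. Fix data with all these properties, including $\cB(\rho_1)\leqslant C_2\mu$. Each of these positive pairs adds at least $\frac14$ to $\cA$ in either order. So we can choose $M$ such that $M\cA(\rho)\geqslant2C_2\mu$ for all $\rho$.

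We now use the Efron--Stein inequality (Steele, 1986): the variance of a function of independent variables is at most half the sum, over the variables, of the mean squared change caused by resampling that variable. Resampling $T_i$ changes $A(T_\rho)$ by at most $Cph$. It changes $A'(T_\rho)$ with probability at most $6h^2$, and then by at most $Cp$. So both posterior variances are at most $Cp^3h^2=o(\mu^2)$, uniformly in $\rho$. For the Bayesian ranking $\hat\rho$, this gives
$$\cB(\hat\rho)\wedge2C_2\mu\leqslant\E_QR_p(T_{\hat\rho})+o(\mu)\leqslant\cB(\rho_1)+o(\mu).$$
Hence $\cB(\hat\rho)\leqslant\cB(\rho_1)+o(\mu)$. By \eqref{Split}, $\hat\rho$ reverses all but $o(p^2h)$ of the split pairs. It therefore disagrees with value ranking on at least $cp^2h$ pairs on average. As in the proof of Theorem~\ref{Lower}, value ranking misranks only $O(\mu)=o(p^2h)$ pairs on average, and the result follows.
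\end{proof}

\section{Conclusions}\label{Conclusions}

For true values with bounded density and finite variance, bounded standard errors, and a fixed estimating prior, we have found exactly how accurate the estimates must be for every standard method to be total loss or per-unit consistent. Suppose each estimate comes from a sample of size $n$, so that $\bs$ is of order $n^{-1/2}$. Kenney's condition for total loss consistency is then $n/p^{12}\to\infty$, and the exact condition is $n/(p^6\log p)\to\infty$. Value ranking needs only $n/p^4\to\infty$. With normal errors and the correct prior, the requirement is still $n/p^6\to\infty$. The polynomial gap is therefore caused by the freedom to choose the loss, while the tails of the prior and the errors affect only logarithmic factors.

Our lower bounds concern the class of methods as a whole. The losses that attain them are not additive, and they depend on the standard errors, so we do not claim that any method in common use converges this slowly. They do show that equivalence to an additive loss cannot by itself give a better guarantee. The same applies to approximate optimisation: the rankings in Theorem~\ref{Lower} minimise the additive posterior loss $\cA$ to within a factor $(1-\epsilon)^{-1}$, for an arbitrarily small fixed $\epsilon$.

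For monotone losses, Theorem~\ref{Monotone} shows that the rate $p^2\sqrt{\bs}$ is still attained when $p\bs\to\infty$. We have not determined the total loss or per-unit thresholds for this smaller class, and they may be less demanding than those found here.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.
\item Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics} 36, 844--874.
\item Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.
\item Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. \emph{Econometrica} 91, 1--41.
\item Henderson, N. C. and Newton, M. A. (2016). Making the cut: improved ranking and selection for large-scale inference. \emph{Journal of the Royal Statistical Society, Series B} 78, 781--804.
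\item Kenney, T. (2019). Consistency of ranking estimators. arXiv:1909.00747.
\item Kenney, T., He, H. and Gu, H. (2016). Prior distributions for ranking problems. arXiv:1610.08779.
\item Laird, N. M. and Louis, T. A. (1989). Empirical Bayes ranking methods. \emph{Journal of Educational Statistics} 14, 29--46.
\item Ledoux, M. and Talagrand, M. (1986). Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \emph{Annals of Probability} 14, 916--921.
\item Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics} 14, 753--758.
\item Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32, 135--166.
\item Zuk, O., Ein-Dor, L. and Domany, E. (2007). Ranking under uncertainty. \emph{Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence}. arXiv:1206.5280.
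\end{list}

\end{document}
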